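# ARBITRARILY SLOW GRADIENT ITERATIONS AND THE REACH OF GENERAL CONVERGENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tishyadhigama, Polak and Klessig compared ten sufficient conditions for convergence with the cost function held fixed. We determine all implications among them when the cost may be chosen freely, for closed feasible and desirable sets in Euclidean space. Five of the conditions are then equivalent to the existence of an iteration bound.

The main example is the backtracking gradient method with simple decrease and trial steps $1,\frac13,\frac19,\ldots$, applied to $x^2+y^2+(y-x^3)^2$ on a small sublevel set, where this polynomial is strongly convex. It converges from every starting point, but arbitrarily slowly. Nine of the ten conditions fail for every cost. The tenth holds, but for no continuous or semialgebraic cost.

We also show that, for this method on strongly convex functions with Lipschitz gradient, arbitrarily slow convergence is compatible with the objective itself satisfying the tenth condition precisely when condition numbers above 2 are allowed.

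## 1. Introduction

A general convergence theorem asks for a function $c$ that decreases along the iterates in a specified way. Tishyadhigama, Polak and Klessig [1] arranged ten such conditions in a diagram of implications, among them conditions derived from Zangwill [2], Polak [3], G. Meyer [4] and R. Meyer [5]. All ten imply one condition introduced in [1], which we call T. The counterexamples in [1] keep $c$ fixed.

Anyone proving convergence is free to change $c$. This matters: the example in [1] that separates T from Polak's condition terminates finitely, so it satisfies Polak's condition when $c$ is the number of remaining steps. It therefore does not show that T applies to any additional algorithm.

We have two aims. The first is to complete the comparison when $c$ is free (Theorem (3.7) and Figure 1). The second is to show that the convergence theorem for T cannot be strengthened to give any rate. This is so even for one fixed strongly convex problem, and even if the constants may depend on the starting point. Theorem (3.4) gives a polynomial example which only T can handle. Theorem (3.6) gives examples in which T holds for the objective itself, and finds the exact range of condition numbers for which they exist. Both concern the gradient algorithm used in the Appendix of [1].

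Several kinds of earlier result are close to ours.

- Simple decrease is known to permit failure of convergence [6, §1.2]. In our examples every trajectory converges to the minimizer.
- The worst-case examples of [7] and the convex counterexamples of [8] use functions built by interpolation to produce a given behavior. Here a single polynomial produces every sufficiently slow rate as the starting point varies. By contrast, sufficient decrease on a strongly convex function gives a linear rate.
- Arbitrarily slow convergence of a fixed iteration is known for alternating projections in infinite-dimensional Hilbert space [9], from which we take the term.
- There are stable polynomial vector fields without polynomial, analytic or continuous semialgebraic Lyapunov functions [10]–[12]. Those systems do have smooth Lyapunov functions. Our obstruction to sufficient decrease applies to all real functions, without any regularity assumption.

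We use three standard devices: summation along trajectories from converse Lyapunov theory, ranking functions from termination proofs [13], and nested intervals to prescribe an itinerary [14].

Section 2 fixes the framework, and Section 3 contains the comparison. Section 4 treats time varying costs and corrects the time varying theorem of [1]. The examples are constructed in the Appendix.

## 2. Framework and Preliminaries

**(2.1) Definition:** $\Delta\subset\Omega$ are closed subsets of $\mathbb R^p$, and $A$ assigns a nonempty subset of $\Omega$ to each point of $\Omega$. We write $a$ for $A$ when it is single valued. A *step* is a pair $(x,y)$ with $y\in A(x)$. A *trajectory* is a sequence with $z_{i+1}\in A(z_i)$. The algorithm is *convergent* if all accumulation points of trajectories lie in $\Delta$. ¤

**(2.2) Conditions:** Each condition below concerns a function $c:\Omega\to\mathbb R$ with $c(y)\le c(x)$ for every step. Statements about $z$ are required for every $z\in\Omega\setminus\Delta$. In the first four rows, $c$ must also be bounded below near each such $z$. A *decrement* is a function $\delta\ge0$ with $c(y)\le c(x)-\delta(x)$ for every step.

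| Name | Number in [1] | Requirement |
|---|---|---|
| T | (3.3) | If $x_i\to z$ and $c(x_i)\to t\in\mathbb R$, then $c<t$ on $A(x_i)$ for some $i$. |
| R | (3.8) | No steps $(x_i,y_i)$ with $x_i\to z$ have $c(x_i)$ and $c(y_i)$ tending to the same real number. |
| G | (3.13) | Steps from some neighborhood of $z$ lower $c$ by at least a fixed positive amount. |
| D | (3.18) | There is a decrement with $\sum\delta(x_i)=\infty$ whenever $x_i\to z$. |
| P | (3.23) | G holds, and $c$ is lower semicontinuous off $\Delta$ or bounded below on $\Omega$. |
| F | (3.25) | $c$ is lower semicontinuous off $\Delta$ or bounded below on $\Omega$. Some decrement is positive off $\Delta$ and has $\delta(x)=0$ whenever $x_i\to x$ and $\delta(x_i)\to0$. |
| M | (3.31) | $c$ is lower semicontinuous at $z$, and $c<c(z)$ on $A(U)$ for some neighborhood $U$ of $z$. |
| S | (3.38) | $c$ is lower semicontinuous at $z$. The function $\sup c(A(\cdot))$ is upper semicontinuous at $z$ and is less than $c(z)$ there. |
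| Y | (3.44) | S holds and $A$ is single valued. |
| Z | (3.47) | $c$ is continuous, $c<c(z)$ on $A(z)$, and $A$ is closed at $z$. For steps $(x_i,y_i)$ with $x_i\to z$, the set $\{y_i\}$ is relatively compact. |

An algorithm *admits* a condition if some $c$ satisfies it. ¤

**(2.3) Facts** ([1, §3]): For fixed $c$,
$$\mathrm Z\Rightarrow\mathrm S,\quad \mathrm Y\Rightarrow\mathrm S,\quad \mathrm S\Rightarrow\mathrm M\Rightarrow\mathrm T,\quad \mathrm S\Rightarrow\mathrm P,\quad \mathrm F\Rightarrow\mathrm P\Rightarrow\mathrm G\Rightarrow\mathrm R\Rightarrow\mathrm T,\quad \mathrm G\Leftrightarrow\mathrm D.$$
For continuous $c$, T implies M. An algorithm admitting T is convergent. ¤

**(2.4) Definition:** For $n\ge1$ let
$$K_n=\{z\in\Omega:\ |z|\le n,\ \operatorname{dist}(z,\Delta)\ge1/n\}.$$
These sets are compact, and their interiors relative to $\Omega$ cover $\Omega\setminus\Delta$. Let $v_n(z)$ be the supremum, over trajectories starting at $z$, of the number of indices $i$ with $z_i\in K_n$.

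An *iteration bound* is a sequence of positive numbers $N_n$ such that
$$\sup_n v_n(z)/N_n<\infty\qquad\text{for every }z\in\Omega.$$

When $\Delta=\{0\}$, the algorithm is *arbitrarily slow* if all trajectories tend to $0$ and, for every sequence $\varepsilon_i\to0$, some trajectory has $|z_i|\ge\varepsilon_i$ for all large $i$. ¤

An iteration bound is a weak requirement. The growth of $N_n$ and the dependence of the constant on $z$ are both unrestricted.

**(2.5) Lemma:** An arbitrarily slow algorithm has no iteration bound.

**Proof:** Any bound can be enlarged to an increasing sequence of integers $N_n$. Put $\varepsilon_i=1/n$, where $n$ is least with $i\le nN_n$. Take a trajectory with $|z_i|\ge\varepsilon_i$ for $i\ge i_0$. It is bounded, so $v_n(z_0)\ge nN_n-i_0$ for large $n$. This is a contradiction. ¤

**(2.6) Algorithm:** Let $f$ be differentiable, and let $\Omega$ be $\mathbb R^p$ or a sublevel set of $f$. Suppose that the only stationary point in $\Omega$ is the minimizer $0$, with $f(0)=0$, and put $\Delta=\{0\}$. Fix $\sigma>0$ and $\beta\in(0,1)$, and write
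$$g_t(z)=z-t\nabla f(z).$$
Set $a(0)=0$. For $z\ne0$ set $a(z)=g_t(z)$, where $t$ is the first of $\sigma,\sigma\beta,\sigma\beta^2,\ldots$ with $f(g_t(z))<f(z)$. ¤

This is the Armijo algorithm (A.5) of [1] with $\alpha=0$, as used in Counterexample (A.9) there.

## 3. Comparison with a Free Choice of Cost

Call $t\in\mathbb R$ a *stalling level* of $c$ if there are steps $(x_i,y_i)$ with $x_i\to z\notin\Delta$, $c(x_i)\to t$ and $c(y_i)\to t$. Condition R excludes stalling levels, while T allows some.

**(3.1) Lemma:** Suppose $c$ satisfies T.

a) The set $E$ of stalling levels is countable.

b) If $E$ is empty, or if $E$ is finite and $A$ is single valued, there is an iteration bound.

**Proof:** Fix $n$. Call an interval *clear* if it does not contain both $c(x)$ and $c(y)$ for any step with $x\in K_n$.

For every $t$, some interval $[t,t+\varepsilon)$ is clear. Otherwise there are steps with $x_i\in K_n$ and $t\le c(y_i)\le c(x_i)<t+1/i$, and a convergent subsequence of $\{x_i\}$ violates T. Compactness also shows that some interval $(t-\varepsilon,t+\varepsilon)$ is clear when $t\notin E$.

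a) Let $E_n$ consist of the stalling levels obtained from steps starting in $K_n$. If $[t,t+\varepsilon)$ is clear, then $(t,t+\varepsilon)$ misses $E_n$. Every point of $E_n$ is thus isolated from the right, so $E_n$ is countable. Finally, $E=\bigcup_nE_n$.

b) A trajectory has at most one index $i$ with $z_i\in K_n$ and $c(z_i)$ in a given clear interval. Indeed, a second such index $j>i$ would put $c(z_{i+1})$ in that interval too.

Consider the closed sets
$$C_k=(-\infty,k]\setminus\bigcup_{t\in E}(t-1/k,\,t),\qquad k\ge1.$$
Every point of $C_k$ has a relative neighborhood contained in a clear interval. Also, $c$ has a lower bound $b$ on $K_n$. The compact set $C_k\cap[b,\infty)$ is therefore covered by a finite number $N(n,k)$ of clear intervals. A trajectory whose costs lie in $C_k$ visits $K_n$ at most $N(n,k)$ times.

For each $z$ there is a $k$ such that all trajectories from $z$ have their costs in $C_k$. If $E$ is empty, take $k\ge c(z)$. In the other case there is only one trajectory. Its costs are nonincreasing, so they cannot approach any of the finitely many points of $E$ from below.

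It follows that $N_n=1+\max_{k\le n}N(n,k)$ is an iteration bound. ¤

**(3.2) Theorem:**

a) For each of R, G, D, P and F, an algorithm admits that condition if and only if it has an iteration bound.

b) Suppose $A$ is single valued, and $\Omega$, $\Delta$, $a$ and $c$ are semialgebraic. If $c$ satisfies T, there is an iteration bound.

**Proof:** a) Each of the five conditions implies R, which gives an iteration bound by (3.1). Conversely, given a bound $N_n$, define
$$c(z)=\sum_{n\ge1}\frac{v_n(z)}{2^nN_n},\qquad \delta(z)=\sum_{n\ge1}\frac{\mathbf 1_{\operatorname{int}K_n}(z)}{2^nN_n},$$
where we first enlarge the bound so that $N_n\ge1$. Both sums are finite and nonnegative.

For every step, $v_n(y)\le v_n(x)-\mathbf 1_{K_n}(x)$, so $\delta$ is a decrement. It is lower semicontinuous and vanishes exactly on $\Delta$. Hence F holds, and the other four follow from (2.3).

b) By the Tarski–Seidenberg theorem, $E$ is a semialgebraic subset of $\mathbb R$. Being countable, it is finite. Apply (3.1)b). ¤

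To verify T in the main example we need only the following elementary use of a lexicographic ranking function.

**(3.3) Lemma:** A convergent single valued algorithm in the setting (2.1) admits T.

**Proof:** Compactness makes each $v_n(z)$ finite, and $v_n(a(z))=v_n(z)-\mathbf 1_{K_n}(z)$. Put
$$e_n=n+v_1+\cdots+v_n,\qquad c=-\sum_{n\ge1}3^{-e_n}.$$
Then $c$ is bounded and $c\circ a\le c$.

Let $x_i\to z\notin\Delta$ and $c(x_i)\to t$. Discarding finitely many terms, assume that all $x_i$ lie in one $K_n$. Among the points $a(x_i)$ choose $y$ with $(v_1,\ldots,v_n)(y)$ lexicographically least. The corresponding vector of each $x_i$ is strictly greater. If $j\le n$ is the first place where the two differ, then
$$c(x_i)-c(y)\ge3^{-e_j(y)}-\tfrac32\,3^{-e_j(y)-1}\ge\tfrac12\,3^{-e_n(y)}.$$
Hence $c(y)<t$. ¤

We now state the main example.

**(3.4) Theorem:** Let $\sigma=1$ and $0<\beta<\frac12$, and put $q=1-2\beta$. There is a $k>0$ with the following property. Consider either of the problems

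$$\text{(I)}\qquad f=x^2+y^2+\frac k2\,(y-x^3)^2,\qquad \Omega=\{f\le\ell\},$$

$$\text{(II)}\qquad f=x^2+y^2+\frac k2\Big(y-\frac{\epsilon x^3}{1+x^2+y^2}\Big)^2,\qquad \Omega=\mathbb R^2,$$

where $\ell>0$ or $\epsilon>0$ is sufficiently small. Then $f$ is strongly convex with Lipschitz gradient on $\Omega$, and Algorithm (2.6) behaves as follows.

a) Every trajectory tends to $0$.

b) There is a $\rho\in(0,1)$ such that, for every sequence $r_i\to0$ with $r_0=1$ and $\rho r_i\le r_{i+1}\le r_i$, there are points $z_0\neq0$ arbitrarily close to $0$ with
$$\frac{r_i}{2}\le\frac{|z_i|}{|z_0|}\le\frac{2r_i}{q}\qquad\text{for all }i.$$
The algorithm is arbitrarily slow.

c) The algorithm admits T and none of the other nine conditions. No cost satisfying T is continuous or semialgebraic.

For $\beta=\frac13$ one can take $k=2$ and $\rho=\frac13$.

**Proof:** The properties of $f$, parts a) and b), and the failure of M for every cost are proved in (A.1)–(A.6).

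By (2.5) and (3.2)a), the algorithm admits none of R, G, D, P, F. By (2.3) it admits none of S, Y, Z. It admits T by (3.3). A continuous cost satisfying T would satisfy M. A semialgebraic one would give an iteration bound by (3.2)b), since $a$ is semialgebraic. ¤

Dividing $f$ by $\sigma$ gives an example for any other initial step. In each case $\sigma$ is tuned to the Hessian at the minimizer. For smooth functions some such tuning is necessary.

**(3.5) Proposition:** In (2.6), fix $\beta$ and suppose that $f$ is $C^2$ near $0$ with $H=\nabla^2f(0)$ positive definite. In each bounded interval, all but finitely many $\sigma$ have the property that trajectories tending to $0$ do so R-linearly.

**Proof:** Let $\lambda_1,\ldots,\lambda_d$ be the distinct eigenvalues of $H$. For bounded $\sigma$, only finitely many powers of $\beta$ are used near $0$. For each $d$-tuple $(j_1,\ldots,j_d)$ of these exponents, form the matrix
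$$\Big[\ \prod_{l=1}^{i}(1-\sigma\beta^{j_l}\lambda_m)^2-1\ \Big]_{i,m=1}^d .$$
Its determinant is a polynomial in $\sigma$. The leading coefficient is a nonzero multiple of $\det[\lambda_m^{2i}]\ne0$. Exclude the roots of these finitely many polynomials.

Suppose that $f(a^d(z))/f(z)\to1$ along a sequence $z\to0$. Pass to a subsequence on which the tuple is fixed and $z/|z|\to u$. By monotonicity, $f(a^i(z))/f(z)\to1$ for each $i\le d$. The matrix therefore annihilates the nonzero vector $(\lambda_m|u_m|^2)_m$, where the $u_m$ are the eigenspace components of $u$. This is impossible. Hence $f\circ a^d\le\vartheta f$ near $0$ for some $\vartheta<1$. ¤

In Theorem (3.4) the objective does not satisfy T. We next ask whether slow convergence is possible when it does. Since $f$ is continuous, T and M agree for $c=f$.

**(3.6) Theorem:** Fix $p\ge1$ and $\beta\in(0,1)$. Consider Algorithm (2.6) on $\Omega=\mathbb R^p$, where $f$ is $m$-strongly convex with $L$-Lipschitz gradient.

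a) For every $\kappa>2$ there is such an $f$, with $L/m\le\kappa$, and a nondegenerate interval of values of $\sigma$, for which $c=f$ satisfies M and the algorithm is arbitrarily slow.

b) Suppose $c=f$ satisfies M. If $L/m\le2$, or if $f$ is $C^2$ near $0$, there is an iteration bound.

**Proof:** Part a) is Counterexample (A.7). We prove b).

For a trial step $t$ let $O_t$ be the open set $\{f\circ g_t<f\}$. It equals $\mathbb R^p\setminus\{0\}$ when $t<2/L$, so only finitely many trial steps are used.

It suffices to find $\ell>0$ such that no $\partial O_t$ meets $\{0<f\le\ell\}$. Then $a$ is continuous on that set, and steps from $K_n\cap\{f\le\ell\}$ lower $f$ by at least some $\delta_n>0$. Trajectories are bounded, so by (2.3) they tend to $0$. If the trajectory from $z$ enters $\{f\le\ell\}$ at time $i(z)$, then $v_n(z)\le i(z)+\ell/\delta_n$. This gives an iteration bound.

Fix a trial step $t\ge2/L$, and let $0\ne z\in\partial O_t$. Then $f(g_t(z))=f(z)$. By strict convexity, all larger trial steps are rejected near $z$, so $a=g_t$ on $O_t$ near $z$. Consequently $f(z)$ is a stalling level, and M gives
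$$f(g_t(z'))<f(z)\qquad\text{for }z'\in O_t\text{ near }z.$$

Let $V$ be a component of $\mathbb R^p\setminus\{0\}$, and put $\Lambda=f(V\cap\partial O_t)$. This set is closed in $(0,\infty)$, and it is countable by (3.1). We assume that it accumulates at $0$ and derive a contradiction.

Choose $\lambda_1<\lambda_2$ in $\Lambda$, as small as desired. Since $f$ is an open map on $V$, some point of $V\cap O_t$ has a value $\lambda'\in(\lambda_1,2\lambda_2)\setminus\Lambda$. Let $\lambda$ be the largest element of $\Lambda$ below $\lambda'$. The shell $V\cap\{\lambda<f\le\lambda'\}$ is connected, meets $O_t$ and misses $\partial O_t$. It therefore lies in $O_t$.

Choose $z\in V\cap\partial O_t$ with $f(z)=\lambda$, and put $y=g_t(z)$. Then $f(y)=\lambda$, and
$$f(g_t(z'))<\lambda\qquad\text{for all }z'\text{ near }z\text{ with }f(z')>\lambda.\tag{$*$}$$

Suppose first that $L\le2m$. Then $tm\ge1$, so $-g_t$ is the gradient of the convex function $tf-\frac12|\cdot|^2$. There are three cases.

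*Case $p=1$.* The map $g_t$ is nonincreasing, and $y$ and $z$ have opposite signs. Moving $z$ away from $0$ cannot move $y$ toward $0$. This contradicts $(*)$.

*Case $p\ge2$, $tm>1$.* Now $tf-\frac12|\cdot|^2$ is strongly convex, so $g_t$ is a homeomorphism of $\mathbb R^p$. Put $C=\{f\le\lambda\}$. Taking limits from the shell gives $g_t(\partial C)\subset C$. A compact set lies in the convex hull of its boundary, so $g_t(C)\subset C$. Together with $(*)$, this shows that $g_t$ maps a neighborhood of $z$ into $C$. But $g_t$ is open and $y\in\partial C$, a contradiction.

*Case $p\ge2$, $tm=1$.* Here $t=2/L$. The standard inequality
$$f(z)\ge f(y)+\nabla f(y)\cdot(z-y)+\tfrac1{2L}|\nabla f(z)-\nabla f(y)|^2$$
reduces to $|\nabla f(z)+\nabla f(y)|^2\le0$. Take $z'=z+\tau\nabla f(z)$ with $\tau>0$, so that $f(z')>\lambda$. Monotonicity of $-g_t$ gives $(g_t(z')-y)\cdot\nabla f(y)\ge0$. Thus $f(g_t(z'))\ge\lambda$, contrary to $(*)$.

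Suppose instead that $f$ is $C^2$ near $0$, and put $H=\nabla^2f(0)$. The derivative of $\tau\mapsto f(g_t((1+\tau)z))$ at $\tau=0$ is
$$\nabla f(y)\cdot\big(z-t\nabla^2f(z)z\big)=y\cdot Hy+o(|z|^2)=2\lambda+o(\lambda).$$
This is positive for small $\lambda$, again contrary to $(*)$. ¤

**(3.7) Theorem:** Over all algorithms in the setting (2.1), admitting one of the ten conditions implies admitting another exactly when this follows from Figure 1.

```
   Z ---+            +----------> M ----------+
        +---> S -----+                        +---> T
   Y ---+            +--> {R, G, D, P, F} ----+
                        (an iteration bound)
```
*Figure 1. Implications when the cost is free. The conditions in braces are equivalent.*

**Proof:** The implications shown follow from (2.3) and (3.2). By (3.6)a), (2.5) and (3.2), admitting M does not imply admitting P. By (A.8), admitting P does not imply admitting M. By (A.9), Y and Z are incomparable. Any further arrow would contradict one of these four statements by transitivity. ¤

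## 4. The Time Varying Case

One might hope to recover sufficient decrease in our examples by letting the cost depend on time or on earlier iterates. This is not possible.

**(4.1) Theorem:** Suppose there are functions $c_i:\Omega^{i+1}\to\mathbb R$ and numbers $b_n\in\mathbb R$, $\delta_n>0$ such that, along every trajectory, the values $u_i=c_i(z_0,\ldots,z_i)$ are nonincreasing and
$$z_i\in K_n\quad\Longrightarrow\quad u_i\ge b_n\ \text{ and }\ u_{i+1}\le u_i-\delta_n.$$
Then there is an iteration bound. In particular, no such functions exist for the algorithms in (3.4) and (3.6)a).

**Proof:** At the $v$-th visit to $K_n$ we have $b_n\le c_0(z_0)-(v-1)\delta_n$. Hence $v_n(z_0)\le(1+|c_0(z_0)|)N_n$, with $N_n=1+(1+|b_n|)/\delta_n$. ¤

**(4.2) Remark:** Theorem (4.3) of the memorandum [1] concerns iterations $z_{i+1}\in A_i(z_i)$. Its hypothesis replaces the conclusion of T by the requirement that $c<t$ on $A_i(x_i)$ for *some* index $i$ beyond a fixed threshold. As stated, this does not imply convergence.

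Take $\Omega=\{-1,0,1\}$, $\Delta=\{0\}$ and $c(z)=|z|$. Let $A_i(z)=\{-z\}$ if $z=(-1)^i$, and $A_i(z)=\{0\}$ otherwise. A sequence tending to $\pm1$ is eventually constant, so the required inequality holds at every second large index. Yet $z_i=(-1)^i$ is a trajectory.

The theorem holds if the inequality is required for *all* large $i$. Suppose a trajectory tends to $z\notin\Delta$ along an index set $K$. Its costs are eventually nonincreasing and have a finite limit $t$. Put $x_i=z_{k(i)}$, where $k(i)=\min\{k\in K:k\ge i\}$. The hypothesis gives $c(z_{i+1})<t$ for large $i\in K$, a contradiction. ¤

## Appendix A – The Counterexamples

The example of Theorem (3.4) has a curve on which the unit step merely exchanges $z$ and $-z$. Just to one side of this curve, unit steps are accepted and make almost no progress. They push the iterate away from the curve until one is rejected. The shorter step that follows can return the iterate arbitrarily close to the curve, at a smaller scale.

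**(A.1) Choice of $k$:** With $q=1-2\beta$, put
$$s_*=\frac8{(2+k)^2},\qquad s_0=\frac{q(1-q^2)}{\beta k-q}.$$
We choose $k$ so that
$$q<\beta k<1+q,\qquad s_*<s_0<(1+k)s_*.$$
To see that this is possible, consider the ratio $s_0/((1+k)s_*)$. It tends to infinity as $\beta k\downarrow q$. At $\beta k=1+q$ it equals $2(1-\beta)(1-2\beta)/(2-\beta)<1$. Take $k$ slightly above the last value in this range at which the ratio is $1$.

For $\beta=\frac13$ and $k=2$ we have $s_*=\frac12$ and $s_0=\frac89$, so the inequalities hold. ¤

**(A.2) Notation:** Write $z=(x,y)$. Both problems have the form
$$f=|z|^2+Q,\qquad Q=\tfrac k2\eta^2,\qquad \eta=y-x^3h(z),$$
where $h$ is bounded, analytic and even, with $h_0=h(0)>0$. Thus $f$ is even and $a$ is odd.

Since $\beta k<1+q$, we can fix $L$ with $2+k<L<2/\beta$. We choose $\ell$ or $\epsilon$ so that
$$I\preceq\nabla^2f\preceq LI,\qquad \partial_y\eta\ge\tfrac12$$
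on a symmetric convex set containing $\Omega$ and all trial points.

In (I), the disc of radius $(1+L)\sqrt\ell$ serves for small $\ell$, because $\nabla^2f(0)=\operatorname{diag}(2,2+k)$. In (II), put $\psi=x^3/(1+|z|^2)$. The gradient of $\psi$ and the Hessians of $y\psi$ and $\psi^2$ are bounded, so the inequalities hold on $\mathbb R^2$ for small $\epsilon$.

The first two trial points are $-\Phi(z)$ and $B(z)$, where
$$\Phi(z)=z+k\eta\nabla\eta,\qquad B(z)=qz-\beta k\eta\nabla\eta.$$
We call these the *long* and the *short* step. The long step is accepted exactly when $f(\Phi(z))<f(z)$. ¤

**(A.3) Lemma:** Only long and short steps are used, and every trajectory tends to $0$.

**Proof:** The Hessian bounds give $|\nabla f|^2\ge2f$ and
$$f(B(z))\le f(z)-\beta(1-\beta L/2)|\nabla f(z)|^2\le\big(1-\beta(2-\beta L)\big)f(z).$$
So the short step is accepted whenever it is tried, and a trajectory with infinitely many short steps tends to $0$.

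Suppose a trajectory never reaches $0$ and eventually takes only long steps. At these iterates $Q>0$, since $Q=0$ gives $\Phi(z)=z$ and a rejection. From $\Phi(z)=z+\nabla Q(z)$ and $\nabla^2Q\succeq-I$ we obtain
$$Q(\Phi(z))\ge Q(z)+\tfrac12|\nabla Q(z)|^2\ge(1+k/4)\,Q(z).$$
As $Q$ is even, $Q(z_i)\to\infty$. This contradicts $Q(z_i)\le f(z_0)$. ¤

**(A.4) Lemma:** For $x>0$ put $s(z)=\eta(z)/(h_0x^3)$. As $x\downarrow0$, uniformly for bounded $s\ge0$,
$$x(\Phi z)=x\,(1+O(x^4s)),\qquad s(\Phi z)=s\,(1+k+O(x^3)),$$
$$x(Bz)=qx\,(1+O(x^4)),\qquad s(Bz)=\frac{\beta k-q}{q^3}(s_0-s)+O(x^2),$$
$$f(\Phi z)-f(z)=4kh_0^2x^6s\,\Big(\frac s{s_*}-1+O(x^2)\Big).$$

**Proof:** Since $h$ is bounded and even,
$$y=h_0x^3(1+s+O(x^2)),\qquad \partial_x\eta=-3h_0x^2+O(x^4),\qquad \partial_y\eta=1+O(x^4).$$
These give both formulas for $x$.

Taylor's formula gives
$$\eta(\Phi z)=\eta+k\eta|\nabla\eta|^2+O(\eta^2)=\eta\,(1+k+O(x^3)),$$
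and hence the formula for $s(\Phi z)$.

Next, $y(Bz)=h_0x^3\big(q(1+s)-\beta ks+O(x^2)\big)$. Subtract $x(Bz)^3h(Bz)=h_0q^3x^3(1+O(x^2))$ and divide by $h_0x(Bz)^3$ to obtain $s(Bz)$.

Finally, $z\cdot\nabla\eta=h_0x^3(s-2+O(x^2))$. Therefore
$$\begin{aligned}f(\Phi z)-f(z)&=2k\eta\,z\cdot\nabla\eta+k^2\eta^2|\nabla\eta|^2+\tfrac k2\big(\eta(\Phi z)^2-\eta^2\big)\\&=kh_0^2x^6s\,\big(\tfrac12(2+k)^2s-4+O(x^2)\big).\qquad ¤\end{aligned}$$

By (A.1) we can choose $s_1,s_2,\theta$ with
$$s_*<s_1<s_0<s_2,\qquad s_2/s_*<\theta<1+k.$$
Choose $d\in(0,s_2]$ less than $(\beta k-q)q^{-3}(s_0-s_1)$, and an integer $n_0\ge0$ with $\theta^{n_0}d\ge s_2$. For $\beta=\frac13$ and $k=2$ we can take $s_1=\frac23$, $s_2=d=1$, $\theta=\frac52$ and $n_0=0$.

By (A.4), for sufficiently small $\bar x<\log2$ the strip
$$W=\{0<x\le\bar x,\ 0\le s\le s_2\}$$
lies in $\Omega$ and has the following properties.

(i) $s(\Phi z)\ge\theta s$, and $\Phi z=z$ when $s=0$.

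(ii) The long step is accepted for $0<s\le s_2/\theta$ and rejected for $s_1\le s\le s_2$.

(iii) $s(Bz)\ge d$ when $s=s_1$, and $s(Bz)\le0$ when $s=s_2$.

(iv) $\Big|\log\dfrac{x(\Phi z)}{x}\Big|\le\dfrac{\theta-1}{s_2}\,xs$ and $\Big|\log\dfrac{x(Bz)}{qx}\Big|\le x$.

**(A.5) Lemma:** There is a $\xi_0>0$ with the following property. For every $\xi\in(0,\xi_0)$ and all integers $m_0,m_1,\ldots\ge n_0$, some trajectory with $x(z_0)=\xi$ takes $m_0$ long steps, then one short step, then $m_1$ long steps, then one short step, and so on. If $b(i)$ is the number of short steps among its first $i$ steps, then
$$\tfrac12q^{b(i)}\le|z_i|/|z_0|\le2q^{b(i)}.$$

**Proof:** Since $a$ is odd, we may ignore signs and work with $\Phi$ and $B$. Take $\xi_0\le\bar x/2$ with $qe^{4\xi_0}\le\sqrt q$.

A *crossing of height $e$* is a continuous path in $W$, defined on a compact interval, along which $s$ has range exactly $[0,e]$. We repeatedly use one elementary fact. If a continuous function on a compact interval takes a value $\le u$ and a value $\ge v$, where $u<v$, then on some compact subinterval its range is exactly $[u,v]$.

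*One round.* Start with a crossing of height $d$ on which $x<\xi_0$, and let $m\ge n_0$.

We first control $x$. Suppose $z$ is on the crossing, $z,\ldots,\Phi^{j-1}z\in W$, and $s(\Phi^jz)\le s_2$. By (i), $\sum_{l<j}s(\Phi^lz)\le s_2/(\theta-1)$. By (iv),
$$\big|\log\big(x(\Phi^jz)/x(z)\big)\big|\le\max_{l<j}x(\Phi^lz)\le\bar x.$$
So $x(\Phi^jz)\le2x(z)\le\bar x$, and $\Phi^jz\in W$. The same bound holds for the earlier iterates, so the logarithm is in fact at most $2x(z)$ in absolute value.

By (i), we can now restrict the parameter interval successively so that the image under $\Phi^j$ is a crossing of height $\min(\theta^jd,s_2)$, for $j=1,\ldots,m$. At $j=m$ the height is $s_2$. Restrict again so that $s\circ\Phi^m$ has range $[s_1,s_2]$.

For every remaining point, (i) gives
$$0<s(\Phi^lz)\le\theta^{\,l-m}s_2\qquad(l<m).$$
By (ii), the algorithm takes exactly $m$ long steps and then a short step. By (iii), a last restriction makes the range of $s\circ B\circ\Phi^m$ equal to $[0,d]$. Moreover,
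$$\Big|\log\frac{x(B\Phi^mz)}{q\,x(z)}\Big|\le4x(z),\qquad\text{so}\qquad x(B\Phi^mz)\le\sqrt q\;x(z).$$
The image is thus another crossing of height $d$ on which $x<\xi_0$.

*All rounds.* Begin with the vertical crossing at $x=\xi$, and carry out rounds with $m=m_0,m_1,\ldots$. The parameter intervals are nested and compact. A common point gives the required $z_0$.

The logarithmic errors add up to at most $4\xi/(1-\sqrt q)$. Also $|z|=x(1+O(x^4))$ on $W$. Decreasing $\xi_0$, independently of the $m_j$, gives the stated inequalities. ¤

**Proof of (3.4)b):** Put $\rho=q^{1/(n_0+1)}$. Given $\{r_i\}$, let $t_i=\log r_i/\log q$. This sequence starts at $0$, tends to infinity, and has increments in $[0,1/(n_0+1)]$.

Let $i_j$ be the first index with $t_i\ge j$. Then $t_{i_j}<j+1/(n_0+1)$, so $i_{j+1}-i_j\ge n_0+1$. Apply (A.5) with $m_j=i_{j+1}-i_j-1$. We obtain $b(i)=\lfloor t_i\rfloor$, hence $r_i\le q^{b(i)}<r_i/q$. This gives the two-sided estimate.

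Now let $\varepsilon_i\to0$ and fix $\xi$. Choose the $m_j$ so large that, for every $j\ge1$, we have $\varepsilon_i\le\frac12q^j\xi$ from the start of round $j$ onward. Then $|z_i|\ge\varepsilon_i$ for all large $i$. Together with (A.3), this shows that the algorithm is arbitrarily slow. ¤

**(A.6) Lemma:** The algorithm of Theorem (3.4) does not admit M.

**Proof:** Suppose $c$ satisfies M. Let $\Gamma$ be the connected arc $\{s=0,\ 0<x<\xi_0\}$. Fix $w\in\Gamma$, and let $U$ be an open neighborhood of $w$ supplied by M.

For $w'\in\Gamma\cap U$, let $z\to w'$ in $W$ with $s(z)>0$. By (i) and (ii), $a(z)\to-w'$. Lower semicontinuity gives $c(-w')\le c(w)$. The same argument at $-w$ gives $c(w')\le c(-w)$ for $w'\in\Gamma$ near $w$.

Taking $w'=w$ shows that $c(-w)=c(w)$. Hence every $w$ is a local maximum of $c|_\Gamma$. The sublevel sets of $c|_\Gamma$ are thus open, and they are closed by lower semicontinuity. So $c$ is constant on $\Gamma\cup(-\Gamma)$.

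Now carry out one round of (A.5), starting from the vertical crossing through $w$. The final crossing contains a point with $s=0$. This gives a $z_0$ with
$$x(z_0)=x(w),\qquad 0<s(z_0)\le\theta^{-m}s_2,\qquad z_{m+1}\in\Gamma\cup(-\Gamma).$$
For large $m$ we have $z_0\in U$. Then
$$c(w)=c(z_{m+1})\le c(z_1)<c(w),$$
a contradiction. ¤

**(A.7) Counterexample – M with $c=f$, and arbitrarily slow convergence:** Given $\kappa>2$, choose $\epsilon\in(0,1)$ with $(2+\epsilon)/(1-\epsilon)\le\kappa$. Define
$$\varphi(r)=\max\{1-\epsilon(r-1),\ 2-(1+\epsilon)(2-r)\},\qquad1\le r\le2.$$
Extend $\varphi$ continuously to $[0,\infty)$ by $\varphi(2r)=2\varphi(r)$. Then $0<\varphi(r)\le r$ for $r>0$. The breakpoint in $(1,2)$ is $\bar r=(1+3\epsilon)/(1+2\epsilon)$, and $\varphi(\bar r)<1$.

Put
$$f(z)=\int_0^{|z|}\big(r+\varphi(r)\big)\,dr.$$
The integrand has slopes $m=1-\epsilon$ and $L=2+\epsilon$. Both $f-\frac m2|z|^2$ and $\frac L2|z|^2-f$ are convex nondecreasing functions of $|z|$. So $f$ is $m$-strongly convex with $L$-Lipschitz gradient.

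For $\sigma\ge1$, the first trial point from radius $r$ has radius
$$\varphi_\sigma(r)=\sigma\varphi(r)+(\sigma-1)r.$$
Take any $\sigma\ge1$ sufficiently close to $1$. Then $\sigma\beta<1$, and $\varphi_\sigma$ is strictly decreasing on $[1,\bar r]$ and has slope greater than $1$ on $[\bar r,2]$. It has fixed points $\nu\in[1,\bar r)$ and $\mu\in(\bar r,2]$, and $\varphi_\sigma(\bar r)<\mu/2$.

The first trial is accepted exactly at radii in the intervals $2^j(\nu,\mu)$, $j\in\mathbb Z$. At every other $z\neq0$ the second trial multiplies $z$ by a number in $[1-2\sigma\beta,\,1-\sigma\beta]\subset(-1,1)$, and is accepted.

*Condition M.* Fix $z\ne0$. We must show that $|a(z')|<|z|$ for $z'$ near $z$. This is immediate for those $z'$ that use the second trial. For the others we may assume, after scaling, that $r'=|z'|\in(\nu,\mu)$ and $r=|z|\in[\nu,\mu]$.

- If $\nu<r<\mu$, use $\varphi_\sigma(r)<r$ and continuity.
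- If $r=\mu$, then $\varphi_\sigma(r')<r'<r$.
- If $r=\nu$, then $\varphi_\sigma(r')<\varphi_\sigma(\nu)=r$ for $r'$ near $r$.

So M holds with $c=f$. Trajectories are bounded, and therefore tend to $0$.

*Slow trajectories.* Let $e:[\varphi_\sigma(\bar r),\mu]\to[\bar r,\mu]$ be the inverse of the increasing branch. It is an affine contraction fixing $\mu$. Put $J=[2\varphi_\sigma(\bar r),\mu]$. Then $e^n(J/2)\subset[\bar r,\mu)$ for all $n\ge1$, and $e^n(J/2)\subset J$ for all $n$ at least some $n_1\ge1$.

Given integers $m_j\ge n_1$, define injective continuous maps $h_j:J\to J$ by $h_j(r)=e^{m_j}(r/2)$. The nested compact sets $h_0\circ\cdots\circ h_j(J)$ have a common point. Hence there are $r_j\in J$ with $r_j=h_j(r_{j+1})$ for all $j$.

A trajectory starting at radius $r_0$ passes from radius $2^{-j}r_j$ to radius $2^{-j-1}r_{j+1}$ in $m_j$ steps. All these steps start at radii in $2^{-j}[\bar r,\mu)$. Since the $m_j$ can be as large as we wish, the algorithm is arbitrarily slow. ¤

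**(A.8) Counterexample – P does not give M:** On $\mathbb R$ let $f(z)=z^2$ for $|z|\le1$, and $f(z)=\frac12(|z|+1)^2-1$ otherwise. With $\sigma=1$ and $\beta=\frac12$, Algorithm (2.6) has
$$a(z)=0\quad(|z|\le1),\qquad a(z)=-\operatorname{sign}z\quad(|z|>1).$$
Thus $v_n\le2$, and the algorithm admits P by (3.2). Condition M at $1$ would give $c(-1)<c(1)$, while at $-1$ it would give $c(1)<c(-1)$. ¤

**(A.9) Counterexample – Y and Z are incomparable:** In both cases take $\Delta=\{0\}$ and $c(z)=z$.

On $\Omega=[0,2]$ let $a(z)=z/2$ for $z\le1$ and $a(z)=0$ otherwise. Then Y holds. The map is not closed at $1$, so it does not admit Z.

On $\Omega=\{0,1,2\}$ let $A(2)=\{0,1\}$ and $A(1)=A(0)=\{0\}$. Then Z holds. The map is not single valued, so it does not admit Y. ¤

## References

[1] S. Tishyadhigama, E. Polak and R. Klessig, "A comparative study of several general convergence conditions for algorithms modeled by point-to-set maps," Memorandum UCB/ERL M77/78, University of California, Berkeley, 1977.

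[2] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.

[3] E. Polak, "On the convergence of optimization algorithms," Rev. Fr. Inform. Rech. Opér., 16-R1, 1969, 17–34.

[4] G. G. L. Meyer, "Convergence conditions for a type of algorithm model," SIAM J. Control Optim., 15, 1977, 779–784.

[5] R. R. Meyer, "A comparison of the forcing function and point-to-set mapping approaches to convergence analysis," SIAM J. Control Optim., 15, 1977, 699–715.

[6] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," SIAM J. Optim., 20, 2010, 2833–2852.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[9] H. H. Bauschke, F. Deutsch and H. Hundal, "Characterizing arbitrarily slow convergence in the method of alternating projections," Int. Trans. Oper. Res., 16, 2009, 413–425.

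[10] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function," arXiv:1803.06087.

[11] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171.

[12] "Converse Lyapunov theorems for planar singularities and two oscillatory modes," arXiv:2612.28914.

[13] R. W. Floyd, "Assigning meanings to programs," Proc. Sympos. Appl. Math., 19, 1967, 19–32.

[14] T.-Y. Li and J. A. Yorke, "Period three implies chaos," Amer. Math. Monthly, 82, 1975, 985–992.
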